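\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}

\begin{document}
\title{Jensen's inequality and the cut-off phenomenon for penalized model
selection with Rademacher errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massart and Rivoirard have shown, by concentration of measure, that penalized
least squares with Rademacher errors breaks down below the same critical
penalty as with Gaussian errors. We give a short and self-contained proof. The
starting point is that the squared norm of a projection of the data is, up to
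an affine transformation, the conditional expectation of a non-central
chi-square variable. Jensen's inequality and a one-dimensional Gaussian integral
then bound the probability of selecting any given model, whatever the signal.
This single bound implies both conclusions of the cut-off theorem, in a stronger
and non-asymptotic form. The same computation gives the companion oracle
inequality, under a weaker condition on the penalty.
\end{abstract}

\section{Introduction}

When the penalty is made too light, model selection fails abruptly. Birg\'e and
Massart \cite{BM01,BM07} located the threshold for Gaussian errors, and Massart
and Rivoirard \cite{MR} proved that it lies at the same place when the errors
are random signs. Our purpose is to show that the second result requires only a
few lines more than a Gaussian computation.

The framework is the regression model $Y=f+\sigma\epsilon$ in $\R^n$, where the
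coordinates of $\epsilon$ are independent and uniform on $\{-1,1\}$. To each
linear subspace $S_m$ of a given list, with dimension $D_m$, corresponds a
least-squares estimator $\hat f_m$, and an index $\hat m$ is chosen by minimizing
\[
-\|\hat f_m\|^2+\kappa\sigma^2D_m .
\]
The cut-off theorem \cite[Theorem 9]{MR} concerns a list of subexponential size
having a largest model, of dimension $N$. It says that if $\kappa<1$ and $N$ is
large, then $D_{\hat m}\geq N/2$ with high probability and the risk is at least
$\sigma^2N/4$, for every $f$. It is complemented by an oracle inequality
\cite[Theorem 6]{MR} which shows, for nested models, that every $\kappa>1$ is
safe. We prove both results.

The proofs in \cite{MR} rest on the concentration of suprema of Rademacher
processes, derived from Marton's transportation inequality, and on the
inequalities of Efron--Stein and Hoeffding. The cut-off theorem then uses three
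deviation bounds, each uniform over the models: one for a quadratic term, one for
a cross term between signal and noise, and one for the risk. Another route is
due to Arlot \cite[Theorem 1 and Remark 1]{Arlot}, who treats sub-Gaussian errors
when the largest model is $\R^n$. There too the quadratic and cross terms are
bounded separately, the former by an inequality of Hanson--Wright type. The
elementary proofs of such inequalities give the diagonal of the quadratic form
a treatment of its own and reach Gaussian variables by decoupling \cite{RV}, by a
martingale argument \cite{Ziemann}, or by tilting \cite{Skorski}, the last
method giving sharp constants. Lower tail bounds which are uniform in the signal
can be deduced by a further symmetrization, see \cite{LMOT} and
\cite[Corollary 2.4]{RV}. For the upper tail there is a very short argument of
Hsu, Kakade and Zhang \cite{HKZ}, but the cut-off is a matter of lower tails.

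None of these tools is needed. To see why, take $\sigma=1$ and let $\Pi$ be an
orthogonal projection of rank $D$. If $\epsilon$ is viewed as the vector of signs
of a standard Gaussian vector $g$, then
\[
\|\Pi Y\|^2-D=\frac{\pi}{2}\,
\E\Big[\big\|\Pi\big(\sqrt{2/\pi}\,f+g\big)\big\|^2-D\ \Big|\ \epsilon\Big].
\]
This coupling is classical (see \cite[Section 4.2]{LT}), and its usual
consequence is a comparison of norms up to a factor $\sqrt{\pi/2}$, a loss which
would ruin the critical value $\kappa=1$. In the identity above, however, the
factor only multiplies the deviation from $D$. Moreover the projection is kept
whole and the signal stays inside the norm, so that neither a diagonal term nor
a cross term has to be estimated. One can therefore compare each model with the
largest one through a non-central chi-square variable, as Birg\'e and Massart
\cite{BM07} do in the Gaussian case. A second simplification concerns the risk.
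By its very definition, $\hat f_{\hat m}$ is close to the estimator of the
largest model when $D_{\hat m}$ is close to $N$, so the triangle inequality
replaces the third deviation bound.

Section 2 is probabilistic: it establishes the identity and the two tail bounds
that follow from it. Section 3 is statistical: it proves the oracle inequality
and the cut-off theorem, and ends with an extension to bounded errors.

\section{Random signs and chi-square variables}

In this section $\epsilon$ is a vector of $n$ independent Rademacher variables,
$u$ is a fixed vector of $\R^n$ and $\Pi$ is an orthogonal projection of rank $D$.

\subsection{Jensen's inequality at work}

Take standard Gaussian variables $\gamma_1,\dots,\gamma_n$, independent of each
other and of $\epsilon$. The vector $g$ with coordinates
$g_i=\epsilon_i|\gamma_i|$ is standard Gaussian. Put
$\tau=1/\E|\gamma_1|=\sqrt{\pi/2}$. Given $\epsilon$, the coordinates of $g$ are
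independent, and
\begin{equation}\label{coupling}
\E[\tau g\mid\epsilon]=\epsilon,\qquad
\operatorname{Cov}(\tau g\mid\epsilon)=(\tau^2-1)I_n .
\end{equation}
The bias-variance decomposition thus gives
\[
\E\big[\|\Pi(u+\tau g)\|^2\mid\epsilon\big]=\|\Pi(u+\epsilon)\|^2+(\tau^2-1)D .
\]
Subtracting $\tau^2D$ and dividing by $2\tau^2=\pi$, we get the announced identity
\begin{equation}\label{identity}
\frac{\|\Pi(u+\epsilon)\|^2-D}{\pi}
=\E\left[\frac{\|\Pi(u/\tau+g)\|^2-D}{2}\ \middle|\ \epsilon\right].
\end{equation}

\begin{proposition}\label{laplace}
Let $h(s)=-s-\log(1-s)$. For every real number $s<1$,
\begin{equation}\label{mgf}
\log\E\exp\Big(\frac{s}{\pi}\big(\|\Pi(u+\epsilon)\|^2-D\big)\Big)
\leq\frac D2\,h(s)+\frac{s\,\|\Pi u\|^2}{\pi(1-s)} .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{identity} and Jensen's inequality, the left-hand side is at most
\[
\log\E\exp\Big(\frac s2\big(\|\Pi(u/\tau+g)\|^2-D\big)\Big).
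\]
In an orthonormal basis of the range of $\Pi$, the $D$ coordinates of
$\Pi(u/\tau+g)$ are independent Gaussian variables with variance $1$, whose means
$b_j$ satisfy $\sum_j b_j^2/2=\|\Pi u\|^2/\pi$. It remains to sum over $b=b_j$
the formula
\[
\log\E\exp\Big(\frac s2\big((b+\gamma_1)^2-1\big)\Big)
=\frac{h(s)}2+\frac{s\,b^2}{2(1-s)},
\]
which is obtained by completing the square.
\end{proof}

\subsection{Application to lower and upper tails}

The last term of \eqref{mgf} has the sign of $s$, so the shift $u$ can be ignored
in the lower tail. What follows is the usual Chernoff computation for chi-square
variables, as in \cite[Lemma 1]{LM}.

\begin{corollary}\label{tails}
For every $\kappa<1$ and every $u\in\R^n$,
\begin{equation}\label{lower}
\PP\big\{\|\Pi(u+\epsilon)\|^2\leq\kappa D\big\}\leq e^{-(1-\kappa)^2D/\pi^2}.
\end{equation}
For every $x>0$,
\begin{equation}\label{upper}
\PP\big\{\|\Pi\epsilon\|^2>D+\pi\sqrt{Dx}+\pi x\big\}\leq e^{-x}.
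\end{equation}
\end{corollary}

\begin{proof}
Both bounds are trivial if $D=0$. Since $h(s)=\int_0^s t(1-t)^{-1}dt$, we have
$h(s)\leq s^2/2$ for $s\leq0$ and $h(s)\leq s^2/(2(1-s))$ for $0\leq s<1$. By
Markov's inequality and \eqref{mgf}, the logarithm of the first probability is at
most
\[
\frac{Ds^2}{4}+\frac{s(1-\kappa)D}{\pi}\qquad\text{for all }s<0,
\]
and we take $s=-2(1-\kappa)/\pi$. The logarithm of the second one is at most
\[
\frac{Ds^2}{4(1-s)}-s\big(\sqrt{Dx}+x\big)\qquad\text{for all }s\in(0,1),
\]
which equals $-x$ when $s/(1-s)=2\sqrt{x/D}$.
\end{proof}

As $\pi\leq2\sqrt\pi$, inequality \eqref{upper} implies
\begin{equation}\label{uppernorm}
\PP\big\{\|\Pi\epsilon\|>\sqrt D+\sqrt{\pi x}\big\}\leq e^{-x}.
\end{equation}

\section{Penalized least squares with Rademacher errors}

We observe $Y=f+\sigma\epsilon$, with $f\in\R^n$ unknown and $\sigma>0$. Let
$\{S_m,\ m\in\M\}$ be a finite or countable family of linear subspaces of $\R^n$.
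We write $D_m$ for the dimension of $S_m$ and $\Pi_m$ for the orthogonal
projection onto it, and we set $f_m=\Pi_mf$ and $\hat f_m=\Pi_mY$. Given a
penalty function, $\hat m$ denotes any minimizer over $\M$ of
\[
\crit(m)=-\|\hat f_m\|^2+\pen(m)=\|Y-\hat f_m\|^2-\|Y\|^2+\pen(m).
\]
Dividing $Y$ and $f$ by $\sigma$ and the penalty by $\sigma^2$, we may and do
assume in the proofs that $\sigma=1$. The next two subsections are independent
of each other.

\subsection{Above the critical penalty: an oracle inequality}

The following statement contains \cite[Theorem 6]{MR}, where the condition on the
penalty has $8x_m$ in place of $\pi x_m$. The constant called $C(K)$ there can be
taken equal to $8\pi K^2/(K-1)^2$.

\begin{theorem}\label{oracle}
Let $(x_m)_{m\in\M}$ be positive weights with $\Sigma=\sum_me^{-x_m}<\infty$.
Suppose that, for some $K>1$ and all $m\in\M$,
\[
\pen(m)\geq K\sigma^2\big(\sqrt{D_m}+\sqrt{\pi x_m}\big)^2 .
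\]
Then, with $\theta=1-1/K$,
\[
\E_f\|\hat f_{\hat m}-f\|^2\leq
\frac2\theta\inf_{m\in\M}\big(\|f_m-f\|^2+\pen(m)\big)
+\frac{8}{\theta^2}(1+\pi\Sigma)\sigma^2 .
\]
\end{theorem}

Once \eqref{uppernorm} is known, a standard Gaussian argument applies. The device
of adding $f$ to each model is borrowed from Giraud's presentation
\cite[Chapter 2]{Giraud} of the theorem of \cite{BM01}.

\medskip
\begin{proof}
Let $\bar\Pi_m$ be the orthogonal projection onto $S_m+\R f$, whose rank is at
most $D_m+1$, and let
\[
Z=\sup_{m\in\M}\big(\|\bar\Pi_m\epsilon\|-\sqrt{D_m+1}-\sqrt{\pi x_m}\big)_+ .
\]
For $\xi>0$, a union bound and \eqref{uppernorm} with $x=x_m+\xi$ give
$\PP\{Z^2>\pi\xi\}\leq\Sigma e^{-\xi}$. Hence $\E Z^2\leq\pi\Sigma$.

Fix $m\in\M$, and set $L=\|\hat f_{\hat m}-f\|$ and
$A=\|f_m-f\|^2-2\langle f_m-f,\epsilon\rangle+\pen(m)$. We expand the squares in
$\|Y-\hat f_{\hat m}\|^2+\pen(\hat m)\leq\|Y-f_m\|^2+\pen(m)$. Since
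$\hat f_{\hat m}-f$ lies in the range of $\bar\Pi_{\hat m}$, this yields
\begin{align*}
L^2&\leq A+2L\|\bar\Pi_{\hat m}\epsilon\|-\pen(\hat m)\\
&\leq A+2L\sqrt{\pen(\hat m)/K}-\pen(\hat m)+2L(1+Z)\\
&\leq A+\frac{L^2}{K}+\frac{\theta L^2}{2}+\frac2\theta(1+Z)^2 .
\end{align*}
Thus $L^2\leq2A/\theta+8(1+Z^2)/\theta^2$. We conclude by taking expectations,
since $\E A=\|f_m-f\|^2+\pen(m)$.
\end{proof}

For this theorem alone, the argument of \cite{HKZ} would serve equally well. It
gives \eqref{upper}, and hence Theorem \ref{oracle}, with $2$ in place of $\pi$.
The real benefit of \eqref{identity} is on the other side of the threshold.

\subsection{Below the critical penalty: one lower tail is enough}

We now come to the main result. Its last assertion is \cite[Theorem 9]{MR}. As in
the proof given there, the largest model is a member of the list.

\begin{theorem}\label{cutoff}
Let $\{S_m,\ m\in\M_N\}$ be a finite family of linear subspaces of $\R^n$, one of
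which, $S_{m_N}$, has dimension $N$ and contains all the others. Let
$\pen(m)=\kappa\sigma^2D_m$ with $\kappa<1$, and put $c=(1-\kappa)^2/\pi^2$. For
every $f\in\R^n$ and every $m\in\M_N$,
\begin{equation}\label{each}
\PP_f\{\hat m=m\}\leq e^{-c(N-D_m)} .
\end{equation}
If $\delta\in(0,1)$ and $cN\geq4\log(\#\M_N/\delta)$, then
\begin{gather}
\PP_f\{D_{\hat m}\geq N/2\}\geq1-\delta,\label{dimension}\\
\E_f\|\hat f_{\hat m}-f\|^2\geq\|f_{m_N}-f\|^2+\sigma^2N/4 .\label{risk}
\end{gather}
In particular, along a sequence of such families with $\log\#\M_N=o(N)$,
inequalities \eqref{dimension} and \eqref{risk} hold for all $N\geq N_0$, where
$N_0=N_0(\delta,\kappa)$ depends neither on $f$ nor on $\sigma$.
\end{theorem}

\begin{proof}
Since $S_m\subseteq S_{m_N}$, the operator $\Pi_{m_N}-\Pi_m$ is an orthogonal
projection of rank $N-D_m$. By Pythagoras' identity,
$\crit(\hat m)\leq\crit(m_N)$ reads
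\begin{equation}\label{basic}
\|\hat f_{m_N}-\hat f_{\hat m}\|^2
=\|(\Pi_{m_N}-\Pi_{\hat m})(f+\epsilon)\|^2\leq\kappa(N-D_{\hat m}).
\end{equation}
For a fixed $m$, the event $\{\hat m=m\}$ is therefore contained in the event of
\eqref{lower} with $\Pi=\Pi_{m_N}-\Pi_m$ and $u=f$. This proves \eqref{each}, and
consequently
\begin{equation}\label{moment}
\E_f\,e^{c(N-D_{\hat m})}
=\sum_{m\in\M_N}e^{c(N-D_m)}\,\PP_f\{\hat m=m\}\leq\#\M_N .
\end{equation}
By Markov's inequality, $\PP_f\{D_{\hat m}<N/2\}\leq\#\M_N\,e^{-cN/2}\leq\delta$,
which is \eqref{dimension}. By \eqref{basic}, Jensen's inequality and
\eqref{moment},
\begin{equation}\label{close}
\E_f\|\hat f_{m_N}-\hat f_{\hat m}\|^2\leq\E_f(N-D_{\hat m})
\leq c^{-1}\log\#\M_N ,
\end{equation}
and the right-hand side is at most $N/4$. As
$\E_f\|\hat f_{m_N}-f_{m_N}\|^2=\E\|\Pi_{m_N}\epsilon\|^2=N$, the triangle
inequality in $\mathbb L_2$ gives
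\[
\big(\E_f\|\hat f_{\hat m}-f_{m_N}\|^2\big)^{1/2}\geq\sqrt N-\sqrt N/2=\sqrt N/2 .
\]
This is \eqref{risk}, because
$\|\hat f_{\hat m}-f\|^2=\|f_{m_N}-f\|^2+\|\hat f_{\hat m}-f_{m_N}\|^2$.
\end{proof}

\noindent\textbf{Comment}\\
The fractions $1/2$ and $1/4$ play no special role. If $\log\#\M_N=o(N)$, then
\eqref{close} and the triangle inequality, used in both directions, show that
uniformly in $f$ and $\sigma$
\[
\E_fD_{\hat m}=(1-o(1))N,\qquad
\E_f\|\hat f_{\hat m}-f\|^2=\|f_{m_N}-f\|^2+(1+o(1))\sigma^2N .
\]
For nested models $S_1\subset\dots\subset S_N$ with $\dim S_D=D$ and
$\pen(D)=\kappa\sigma^2D$, one can say more. If $\kappa<1$, summing \eqref{each}
shows that the selected dimension $\hat D$ satisfies
\[
\PP_f\{\hat D\leq N-k\}\leq\frac{e^{-ck}}{1-e^{-c}},\qquad k\geq0,
\]
so that the number of discarded dimensions is bounded in probability. If
$\kappa>1$, Theorem \ref{oracle} applies with $K=\sqrt\kappa$ and $x_D=\alpha D$,
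where $(1+\sqrt{\pi\alpha})^2=\sqrt\kappa$. Then $\Sigma\leq1/(e^\alpha-1)$, and
the risk is at most a constant depending only on $\kappa$ times
$\min_D(\|f_D-f\|^2+\sigma^2D)=\min_D\E_f\|\hat f_D-f\|^2$. Hence $\kappa=1$ is
the critical value.

\subsection{From random signs to bounded errors}

It is remarked in \cite{MR} that the concentration approach extends to bounded
errors. So does ours, because the law of the noise was used only through the
existence of a standard Gaussian vector satisfying \eqref{coupling}.

Let the $\epsilon_i$ be independent and centered, with variance $1$ and
$|\epsilon_i|\leq M$, so that $M\geq1$. Put $\tau=3M$ and let $\varphi$ be the
standard Gaussian density. Given $\epsilon$, draw the $g_i$ independently, with
densities
\[
z\longmapsto\varphi(z)\left[1+\frac{\epsilon_i}{\tau}\sqrt e\,\sin z
+\frac{\epsilon_i^2-1}{\tau^2}\big(1-\sqrt e\,\cos z\big)\right].
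\]
The bracket is at least $1-\sqrt e/3-(1+\sqrt e)/9>0$. By parity and the formulas
\[
\E\cos\gamma_1=\E[\gamma_1\sin\gamma_1]=e^{-1/2},\qquad
\E[\gamma_1^2\cos\gamma_1]=0,
\]
this function is a probability density with mean $\epsilon_i/\tau$ and second
moment $1+(\epsilon_i^2-1)/\tau^2$, which gives \eqref{coupling}. The pairs
$(\epsilon_i,g_i)$ are independent and, for each $z$, the bracket has expectation
$1$. Hence $g$ is standard Gaussian.

It follows that Proposition \ref{laplace}, Corollary \ref{tails} and Theorem
\ref{cutoff} hold, with the same proofs, when $\pi$ is replaced by
$2\tau^2=18M^2$. Since $D+18M^2(\sqrt{Dx}+x)\leq(\sqrt D+9M^2\sqrt x)^2$,
inequality \eqref{uppernorm} and Theorem \ref{oracle} hold when $\pi$ is replaced
by $81M^4$. Concentration of measure would give a better dependence on $M$, but
the critical value is again $\kappa=1$.

\end{document}
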